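# Enumeration in Zero-One Knapsack Problems: Lower Bounds for Arbitrary Items and Most Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search needed to prove optimality in a 0-1 knapsack problem when the optimal value is known and the reduced cost test has been applied. The search branches on single variables and uses unrounded linear programming bounds. Our lower bounds assume no distribution for the items. They hold for all real capacities outside an arbitrarily small fraction.

First, for every set of items, the search tree has size at least inversely proportional to the integrality gap, even if dominance is used. Second, suppose the weights are within a constant factor of each other and dominance is not used. Then the tree is large whatever the gap: if the costs also have bounded range, it has $\Omega(n/(\log n\log\log n))$ leaves, and the bound increases as the cost/weight ratios draw together. Third, for coefficients uniformly distributed on a fixed positive interval and a random capacity, $O(n/\log n)$ leaves suffice with probability arbitrarily close to one. Thus, among data of bounded range, random data are the easiest to enumerate, up to a factor of order $\log\log n$. The lower bounds extend to integer capacities and rounded bounds, except where the optimum fills or nearly fills the knapsack.

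## 1. Introduction

Given positive real vectors $c=(c_j)$ and $a=(a_j)$ indexed by $N=\{1,\dots,n\}$, and a capacity $b$ between $0$ and $a(N)=\sum_j a_j$, let

$$\text{(KP)}\qquad \max\{cx \mid ax\le b,\ x\in\{0,1\}^n\},$$

$$\text{(LKP)}\qquad \max\{cx \mid ax\le b,\ x\in[0,1]^n\}.$$

Their values are $v(KP)$ and $v(LKP)$, and $g(b)=v(LKP)-v(KP)$ is the *gap*.

The algorithm of Balas and Zemel [1] finds a good solution on a small core, fixes most variables by logical tests [7], [11], and finishes by implicit enumeration. In their experiments a few dozen variables were left out of thousands. They measured the difficulty of a problem by a normalized gap $\Delta$, large values being the hard ones. We ask how small the final enumeration can become if the heuristic is perfect, the branching is optimal, and the items are as favorable as possible.

Later theory has mainly used small gaps to obtain upper bounds. For random data the gap is $O(\log^2n/n)$ [14]. This leads to polynomial algorithms [10], and to a core algorithm with expected time $n\,\mathrm{polylog}\,n$ [2]. Branch and bound has polynomial trees on several random models, by estimates which improve as the gap decreases [8], [4], [5]. Exponential lower bounds are known for special constructions [12] and for random value-independent problems [6], [16]. We know of no earlier lower bound for arbitrary items. Such a bound must exempt some capacities, since every set of items has capacities with zero gap. We therefore let the capacity vary, as Pisinger [15] did experimentally.

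Our first result is that a small gap forces a large tree (see section 3). Let $\lambda$ be the critical cost/weight ratio and $a_{\min}$ the least weight. Outside a fraction $21\varepsilon$ of the capacities, more than $\varepsilon\lambda a_{\min}/g(b)$ leaves are needed, with or without dominance. The reason is that the tree for one capacity has to separate the optimal solutions for many neighboring capacities.

The second result removes the gap from the bound, for weights of bounded range and trees without dominance (see section 4). At most capacities the number of leaves is at least of order $R/(\log R\log\log R)$. Here $R$ is $n$ divided by the logarithmic spread of the cost/weight ratios, truncated at an exponential in $n$.

The third result shows that this is nearly attained by the continuous version of the test data of [1], with a random capacity (see section 5). Integer data, and the limits of the results, are discussed in section 6.

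## 2. The Reduced Problem and Its Search Trees

Order $N$ so that the ratios $\rho_j=c_j/a_j$ are nonincreasing. Item $f$ is fractional in the usual solution of (LKP) when $b$ lies in

$$J_f=(a_1+\dots+a_{f-1},\ a_1+\dots+a_f).$$

Fix $f$ and put $\lambda=\rho_f$. Let $x^0$ have ones in its first $f-1$ positions and zeros elsewhere. Define

$$r_j=|c_j-\lambda a_j|,\qquad \delta_j=r_j/a_j=|\rho_j-\lambda|,\qquad \ell(x)=\sum_j r_j|x_j-x^0_j| .$$

We call $\ell(x)$ the *loss* of $x$. For $b\in J_f$ and $x\in[0,1]^n$,

$$v(LKP)-cx=\ell(x)+\lambda(b-ax). \tag{1}$$

A *flip* of a 0-1 point $x$ is an index $j$ with $x_j\ne x_j^0$. Let $\delta(x)$ be the largest $\delta_j$ over the flips of $x$, with $\delta(x^0)=0$.

A 0-1 point is *dominated* if another one has no greater weight and no smaller value. Ties in both quantities are resolved by any fixed order on $\{0,1\}^n$. Let $x(b)$ be the undominated optimal solution of (KP), and let $s(b)=b-ax(b)$ be its slack. Then

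$$g(b)=\ell(x(b))+\lambda s(b). \tag{2}$$

Only finitely many capacities have $s(b)=0$, and we disregard them.

Given the optimal value, the test of Dembo and Hammer [7] sets $x_j=x_j^0$ whenever $r_j\ge g(b)$. What remains is the *reduced problem*. A *search tree* starts from it and branches on single variables, which may be chosen freely at each node. A node is *live* if its linear program has value greater than $v(KP)$. Otherwise, infeasibility included, it is *fathomed*.

Let $T(b)$ be the least number of leaves of a search tree whose leaves are all fathomed. Let $T^*(b)\le T(b)$ be the corresponding number when a leaf may also be a node all of whose 0-1 points, feasible or not, are dominated. This covers the dominance between variables used in [1] and the dominance between states used in dynamic programming. The initial reduction is free. Every further fixing, for instance by the test of [11], counts as a branching.

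By (1), we have the following property.

> **(P)** Every 0-1 point of loss less than $g(b)$ belongs to the reduced problem. No fathomed node contains a point $x$, fractional or not, with $ax=b$ and $\ell(x)<g(b)$.

In sections 2–4 the weights are scaled so that $a_j\ge1$ for all $j$. In particular $\delta_j\le r_j$. Our first tool is in the spirit of the hiding sets of [13].

**Proposition 1.** Let $b\in J_f$ and $\theta\ge 0$. Let $Y$ be a set of undominated 0-1 points such that

$$\delta(y)\le\theta,\qquad |ay-b|\le1,\qquad \ell(y)+\theta|ay-b|<g(b)\qquad (y\in Y).$$

Then $T^*(b)\ge|Y|$.

*Proof.* Each point of $Y$ lies in a fathomed leaf. Suppose two of them, $x$ and $y$, share a leaf. If $b$ is between $ax$ and $ay$, a point of the segment joining them contradicts (P).

If both weights are below $b$, choose $j$ with $x_j\ne y_j$, say $x_j=0$. This variable is free in the leaf, and $\delta_j\le\theta$. Raising $x_j$ to $(b-ax)/a_j\le1$ gives weight $b$ and adds at most $\theta(b-ax)$ to the loss, contrary to (P). If both weights are above $b$, lower a variable instead. ‖

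The second tool is the depth argument of Jeroslow [12].

**Proposition 2.** Let all weights be at most $A$, and let $D\ge0$. Suppose that a face $F$ of the cube has loss less than $g(b)$ throughout, and that its weights cover $[b-D,b+D]$. Then $T(b)\ge2^{D/A}$.

*Proof.* Fixing a variable moves an end of the range of weights by at most $A$. A node which meets $F$ and fixes at most $D/A$ of its free variables therefore contains a point of $F$ of weight $b$, and is not fathomed. Hence each leaf contains less than a fraction $2^{-D/A}$ of the vertices of $F$. ‖

## 3. A Lower Bound Which Grows As the Gap Shrinks

The capacities for which $x(b)$ equals a given point $x$ form an interval starting at $ax$. We magnify these intervals, and show that many of them can overlap only if one of the capacities concerned needs a large tree. Lebesgue measure is denoted by $\operatorname{mes}$.

**Proposition 3.** Let $I\subseteq J_f$ be an interval and $0<\theta\le\lambda/2$. Suppose that every $b$ in a set $E\subseteq I$ satisfies

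$$0<\lambda s(b)\le\theta,\qquad \delta(x(b))\le\theta,\qquad T^*(b)\le t .$$

Then $\operatorname{mes}E\le 2t(\operatorname{mes}I+1)\,\theta/\lambda$.

*Proof.* For each $x$ in $X=\{x(b)\mid b\in E\}$, choose $b_x\in E$ with $x(b_x)=x$. Put $s_x=s(b_x)$, so that $s_x\le\frac12$. Let $U_x$ be the open interval with center $ax$ and radius $\lambda s_x/(4\theta)\le\frac14$.

Take any real number covered by these intervals, and let $Y$ be the set of $y\in X$ for which $U_y$ contains it. Choose $x\in Y$ maximizing $\ell(x)+\lambda s_x/4$. For every $y\in Y$,

$$|ay-b_x|<\frac{\lambda(s_y+s_x)}{4\theta}+s_x\le1 .$$

Consequently, by the choice of $x$ and by (2),

$$\ell(y)+\theta|ay-b_x|<\Big(\ell(y)+\frac{\lambda s_y}{4}\Big)+\frac{\lambda s_x}{4}+\frac{\lambda s_x}{2}\le\ell(x)+\lambda s_x=g(b_x).$$

Proposition 1 gives $|Y|\le T^*(b_x)\le t$.

Thus no number is covered more than $t$ times. All the $U_x$ lie in an interval of length $\operatorname{mes}I+1$, so

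$$\sum_{x\in X}\frac{\lambda s_x}{2\theta}\le t(\operatorname{mes}I+1).$$

The inequality persists when each $s_x$ is replaced by its supremum $\bar s_x$ over the choices of $b_x$. The intervals $(ax,ax+\bar s_x]$ cover $E$. ‖

**Theorem 1.** For arbitrary positive $a$ and $c$, every $f\in N$ and every $\varepsilon>0$, the inequality

$$T^*(b)\,g(b)>\varepsilon\lambda a_{\min} \tag{3}$$

holds for all $b\in J_f$ outside a set of measure at most $21\varepsilon\operatorname{mes}J_f$.

*Proof.* The statement is invariant under scaling, so let $a_{\min}=1$. We may assume $\varepsilon\le\frac12$. Cut $J_f$ into $\lceil2a_f\rceil\le3a_f$ intervals of length at most $\frac12$. Let $E$ be the set of capacities violating (3) in one of them. It suffices to show $\operatorname{mes}E\le7\varepsilon$.

Suppose $E\ne\emptyset$, and put $\gamma=\sup_{b\in E}g(b)$. Since $T^*\ge1$, we have $\gamma\le\lambda/2$. By (2), both $\lambda s(b)$ and $\delta(x(b))$ are at most $g(b)$.

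On the part of $E$ where $g(b)\ge\gamma/2$, apply Proposition 3 with $\theta=\gamma$ and $t=2\varepsilon\lambda/\gamma$. This part has measure at most $6\varepsilon$.

For the remaining part, choose $b^*\in E$ with $g(b^*)\ge7\gamma/8$. If $b\in E$ and $g(b)<\gamma/2$, then $s(b)\le\frac14$, and $y=x(b)$ satisfies

$$\delta(y)\le\frac\gamma2,\qquad |ay-b^*|\le\frac34,\qquad \ell(y)+\frac\gamma2|ay-b^*|<\frac{7\gamma}8 .$$

By Proposition 1 there are at most $T^*(b^*)\le8\varepsilon\lambda/(7\gamma)$ such points. The capacities in question lie in the intervals $(ay,ay+\gamma/(2\lambda)]$, whose total length is less than $\varepsilon$. ‖

The measure of difficulty proposed in [1] is $\Delta=g(b)/(\frac12\max_jr_j)$, defined when the ratios are not all equal. If all coefficients lie in $[1,A]$, then $\lambda\ge1/A$ and $r_j\le A\max\{1,\lambda\}$. Theorem 1 then gives

$$T^*(b)>\frac{2\varepsilon}{A^2\Delta}$$

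outside a fraction $21\varepsilon$ of the capacities. So a very small $\Delta$ is itself an obstacle to enumeration.

The factor $a_{\min}$ in (3) cannot be replaced by the largest weight. For $c_j=a_j=2^{j-1}$ the gap is below $1$, and branching on the heaviest free item gives at most $n+1$ leaves.

## 4. A Lower Bound Which Does Not Involve the Gap

Small gaps are costly by Theorem 1, and large gaps are costly by Proposition 2. We now combine the two effects with an exchange argument.

**Theorem 2.** For every $A\ge1$ and $\varepsilon>0$ there is a $\kappa>0$ with the following property. Let the weights lie in $[1,A]$, and let $R$ satisfy

$$16\le R\le e^{\kappa n},\qquad \ln(\rho_1/\rho_n)\le n/R .$$

Then

$$T(b)>\frac{\kappa R}{\ln R\,\ln\ln R} \tag{4}$$

for all $b\in(0,a(N))$ outside a set of measure at most $\varepsilon\,a(N)$.

If the costs also lie in $[1,A]$, we can take $R$ proportional to $n$. If the ratios agree to within a factor $1+n^{-d}$, with $d>0$ fixed and $n$ large, we can take $R=n^{d+1}$. If they are all equal, the bound is exponential. This quantifies the finding of Martello and Toth, reported in [1], that close ratios make implicit enumeration difficult.

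*Proof.* We may assume that $A$ is an integer. By taking $\kappa$ small, we may also assume that $R$ is as large as we please in terms of $A$ and $\varepsilon$. Implied constants depend only on these two numbers. Put

$$L=\ln R,\qquad \sigma=\lceil3AL\rceil,\qquad k=8\sigma,\qquad \varepsilon'=\frac{\varepsilon}{10A},\qquad \eta=\frac{k}{\varepsilon'R}.$$

For small $\kappa$ and large $R$, we have $k\le\varepsilon'n$ and $4kA\eta\le\frac12$.

*Step 1. Most items have many close neighbors.* Starting at $\ln\rho_n$, divide the range of the numbers $\ln\rho_j$ into half-open cells of length $\eta$. There are at most $\varepsilon'n/k+1$ cells. For an item $f$, count the items of its cell which precede it and those which follow it, and let $q(f)$ be the smaller count. Let $m_i$ be the number of items at most $9kA$ cells away from cell $i$. Call an item $f$ of cell $i$ *good* if

$$q(f)\ge k\qquad\text{and}\qquad m_i\le q(f)^3 .$$

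The first condition fails for at most $2k$ items per cell, hence for at most $4\varepsilon'n$ items. The second alone can fail in cell $i$ only if $m_i>k^3$, and then for at most $2m_i^{1/3}\le2m_i/k^2$ items. Since $\sum_im_i\le(18kA+1)n$, this adds at most $\varepsilon'n$ items. The intervals $J_f$ of the items which are not good therefore have total length at most $5\varepsilon'An\le\varepsilon a(N)/2$.

Fix a good $f$, and write $q=q(f)$ and $\theta=2\eta\lambda$. Let $Q$ consist of the $q$ items just before $f$ and the $q$ items just after it. They satisfy $\delta_j\le\theta$, and hence $r_j\le A\theta$. Let $E$ be the set of $b\in J_f$ violating (4). On $E$ we have $T(b)\le R$. It remains to prove $\operatorname{mes}E\le\varepsilon a_f/2$.

*Step 2. On $E$ the gap is small and the optimum has few flips.* Let $b\in E$. Consider the face through $x^0$ in which the $k$ items on each side of $f$ are free. Its loss is at most $2kA\theta$, and its weights cover $[b-D,b+D]$ with $D=k-A$. Since $2^{D/A}>R$, Proposition 2 implies

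$$g(b)\le2kA\theta . \tag{5}$$

In particular $s(b)\le1$.

Let $m$ be the number of items with $r_j\le2kA\theta$. These items have $|\ln(\rho_j/\lambda)|\le8kA\eta$, so $m\le q^3$. They include all flips of any point of loss at most $2kA\theta$.

Suppose that $x(b)$ has $d$ flips. On the smallest face containing $x^0$ and $x(b)$, the loss is at most $\ell(x(b))<g(b)$. Since $|ax(b)-ax^0|\le A$, the upward flips and the downward flips each have total weight at least $(d-A)/2$. If $d\ge 3A$, Proposition 2 applies with $D=(d-3A)/2$. In all cases,

$$d\le2A\log_2R+3A\le\sigma . \tag{6}$$

*Step 3. Optima with small slack and cheap flips.* Put

$$p=(12A+7)\big(1+\lceil\log_2(4\sigma)\rceil\big),\qquad \Theta=(p+2)A\theta .$$

For large $R$ we have $(A+1)^2\le p\le\sigma$. Also $\Theta/\lambda=O(L\ln L/R)$.

Let $E_0$ be the part of $E$ where $\lambda s(b)\le\Theta$ and $\delta(x(b))\le\Theta$. Proposition 3, with $t$ equal to the right side of (4), gives $\operatorname{mes}E_0=O(\kappa)\,a_f$. This is at most $\varepsilon a_f/4$ for small $\kappa$.

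*Step 4. The other optima generate many points of low loss.* Let $X=\{x(b)\mid b\in E\setminus E_0\}$, which we may assume nonempty. Put $\gamma=\sup_{b\in E}g(b)$, and choose $b^*\in E$ with $g(b^*)>\gamma-\theta$.

Given $x\in X$, undo its $A+1$ flips of largest $\delta_j$, or all its flips if it has fewer. Call the result $x'$. Then

$$\ell(x')+A\delta(x')\le\gamma-\Theta . \tag{7}$$

Indeed, either the slack term in (2) exceeds $\Theta$, or undoing the first flip saves more than $\Theta$. If any flips remain in $x'$, each of the other $A$ undone flips saves at least $\delta(x')$. Note also that $|ax'-b^*|\le(A+1)^2$.

Starting from $x'$, make $p$ moves. Each move flips an item of $Q$ which is currently unflipped. The item is taken after $f$ if the current weight is at most $b^*$, and before $f$ otherwise. By (6) there are never more than $2\sigma$ flips, so each move can be made in at least $q/2$ ways.

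While the distance of the weight from $b^*$ exceeds $A$, each move reduces it by at least $1$. Once it is at most $A$, it stays so. The moves add at most $pA\theta$ to the loss and at most $\theta$ to $\delta(\cdot)$. By (7), every final point $z$ satisfies

$$|az-b^*|\le A,\qquad \ell(z)+A\delta(z)\le\gamma-\theta<g(b^*). \tag{8}$$

Let $Z$ be the set of all final points. Given $z$, there are at most $(2\sigma)^p$ possibilities for the sequence of moves, and then at most $(m+1)^{A+1}$ for $x$. Therefore

$$|Z|\ge|X|\Big(\frac q{4\sigma}\Big)^p(m+1)^{-(A+1)} . \tag{9}$$

*Step 5. A leaf holds few of these points.* Take a fathomed leaf for capacity $b^*$ which contains at least two points of $Z$. Let $V$ be the set of variables on which its points of $Z$ do not all agree. These variables are free in the leaf. Choose $z\in Z$ in the leaf which flips an index of $V$ with largest $\delta_j$. Then $\delta_j\le\delta(z)$ for all $j\in V$.

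Suppose $az\le b^*$; the other case is symmetric. The items $j\in V$ with $z_j=0$ have total weight less than $b^*-az\le A$. Otherwise we could raise them to reach weight $b^*$, and (8) would contradict (P).

Any other $y\in Z$ in the leaf thus arises from $z$ by adding items of total weight less than $b^*-az$. It follows that the items removed have total weight less than $b^*-ay\le A$. So $y$ differs from $z$ in fewer than $2A$ places, and the leaf holds at most $(m+1)^{2A}$ points of $Z$.

Since $q/(4\sigma)\ge2$, the choice of $p$ gives $(q/(4\sigma))^p\ge q^{12A+7}$. Using (9) and $m+1\le q^4$, we obtain

$$R\ge T(b^*)\ge|X|\,q^{12A+7}(m+1)^{-(3A+1)}\ge|X|\,k^3 .$$

The intervals $(ax,ax+\gamma/\lambda]$, $x\in X$, cover $E\setminus E_0$. By (5) their total length is at most

$$\frac R{k^3}\cdot4kA\eta=\frac{4A}{\varepsilon'k},$$

which is less than $\varepsilon a_f/4$ for large $R$. ‖

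## 5. Random Problems Nearly Attain the Bound

The coefficients in [1] were drawn uniformly from intervals such as $[10,100]$. We use the continuous version of this model.

**Theorem 3.** Fix $A>1$. Let all $a_j$ and $c_j$ be independent and uniform on $[1,A]$. Given these, let $b$ be uniform on $(0,a(N))$. For every $\varepsilon>0$ there is a $C$ such that, for all large $n$, with probability at least $1-\varepsilon$,

$$T(b)\le\frac{Cn}{\ln n}\qquad\text{and}\qquad g(b)\le\frac{C\ln^2n}{n}.$$

The order of the gap is due to Lueker [14], for coefficients in $[0,1]$. To bound the tree we need an upper estimate of the gap which is accurate to an additive $O(\ln n/n)$. We count points by exponential weighting, as in [4], and use factorial moments in the manner of [3].

*Proof.* Put $L=\ln n$.

*Step 1. The items near the critical ratio.* Let $h=b-ax^0\in(0,a_f)$. Given the data, the pair $(f,h)$ has density $1/a(N)\le1/n$. Consider the model in which $f$ is the first item generated and $h$ is uniform on $(0,a_f)$. By symmetry, the probability of failure is at most $A$ times its value in this model. We work in it and condition on item $f$ and on $h$. The other items are then independent and uniform. At the cost of an arbitrarily small probability, we confine $\lambda$ to a compact subinterval of $(1/A,A)$.

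The line $c=\lambda a$ crosses the square $[1,A]^2$ over an interval $[a',a'']$ of weights, whose length is bounded below. Let $w_j=\pm a_j$ be the change of weight caused by flipping $j$. Within the square, the strip $r_j=O(L^2/n)$ differs from the parallelogram over $[a',a'']$ by an area $O(L^4/n^2)$. Hence, up to $o(1)$ in total variation, the $r_j$ in the strip form a Poisson process with rate of order $n$. Independently of it, the $w_j$ are independent and symmetric, with $|w_j|$ uniform on $[a',a'']$. The events used below depend only on these items.

Choose $\beta$, of order $n/L$, so that the numbers $y_j=\beta r_j$ have rate $6L/\pi^2$. Let $K=\{j\ne f\mid y_j\le L\}$. With sums and products over $K$, put

$$p_j=\frac1{1+e^{y_j}},\qquad \Pi=\prod(1+e^{-y_j}),\qquad \mu=\sum p_jy_j .$$

The functions $\ln(1+e^{-y})$ and $y/(1+e^y)$ both have integral $\pi^2/12$ on $(0,\infty)$. By Chebyshev's inequality, again at an arbitrarily small cost in probability, we may restrict the $y_j$ so that the following hold uniformly:

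- $|\{j\mid y_j\le y\}|\sim6Ly/\pi^2$ for each fixed $y>0$;
- $\sum e^{-y_j/2}=O(L)$ and $|K|=O(L^2)$;
- $\ln\Pi$ and $\mu$ are both $L/2+O(\sqrt L)$.

Condition on the $y_j$ as well, so that only the $w_j$ are random. It suffices to show that every sequence of such conditionings has a subsequence along which $T(b)/\beta$ and $\beta g(b)/L$ are bounded in probability. In particular we may assume that $\lambda$ converges.

*Step 2. Counting sets of flips.* Write $y(S)$ and $w(S)$ for sums over $S\subseteq K$. For fixed $v\ge0$, let

$$u=\ln(\beta L/\Pi)=L/2+O(\sqrt L),\qquad \mathcal F_v=\{S\subseteq K\mid y(S)\le u+v\}.$$

Let $\nu$ be the law of a set which contains each $j$ independently with probability $p_j$. Then

$$\nu(S)=e^{u-y(S)}/(\beta L). \tag{10}$$

The Berry–Esseen theorem [9, XVI.5] compares the distribution function of a sum of independent variables with the normal one of the same mean and variance. The error is at most a constant times the sum of the third absolute central moments, divided by the variance to the power $3/2$.

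For $y(S)$ under $\nu$, the mean is $\mu=u+O(\sqrt L)$, the variance has order $L$, and this error is $O(L^{-1/2})$. Thus every unit interval has probability $O(L^{-1/2})$. An interval of sufficiently large constant length ending at $u+v$ has probability at least of order $L^{-1/2}$. By (10), along a subsequence,

$$|\mathcal F_v|/(\beta\sqrt L)\to M_v<\infty\quad(v=0,1,\dots),\qquad M_v\to\infty\ \text{ as }v\to\infty. \tag{11}$$

Call $j$ *cheap* if $y_j\le1$. Deleting cheap items leaves the variance of order $L$, and each deletion multiplies $\Pi$ by at most $3/4$. The same estimate therefore gives, uniformly over sets $F$ of cheap items,

$$|\{S\in\mathcal F_v\mid S\cap F=\emptyset\}|=O\big(\beta\sqrt L\,(3/4)^{|F|}\big). \tag{12}$$

We have $\sum p_j\sim d_1L$ and $\sum p_j^2\sim d_2L$, with constants $d_1>d_2>0$. For fixed $k$, call a tuple $(S_1,\dots,S_k)$ *typical* if:

- each $|S_i\cap S_l|$, including $i=l$, is within $L^{3/4}$ of its mean under $\nu^k$;
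- each of the $2^k$ membership patterns occurs for at least $\alpha_kL$ items.

For a small enough $\alpha_k>0$, Chernoff bounds show that the other tuples have $\nu^k$-probability $e^{-\Omega(\sqrt L)}$. By (10), their number in $\mathcal F_v^k$ is at most

$$(e^v\beta L)^k\,e^{-\Omega(\sqrt L)}=\beta^ke^{-\Omega(\sqrt L)}. \tag{13}$$

*Step 3. Bounding the gap.* Let $Y$ count the nonempty $S\in\mathcal F_v$ with $h-1/\beta\le w(S)\le h$. We compute its factorial moments. Let $\tau^2$ be the limit of $\mathbb Ew_j^2$.

For typical tuples, $(w(S_1),\dots,w(S_k))/\sqrt L$ tends to a centered normal vector with variances $\tau^2d_1$ and covariances $\tau^2d_2$. The densities converge uniformly, by the Fourier proof of the local limit theorem [9, XV.5]. Indeed, let $\chi$ be the characteristic function of $w_j$. The items belonging to exactly one $S_i$ bound the joint characteristic function by $\prod_i|\chi(\xi_i/\sqrt L)|^{\alpha_kL}$. This has uniformly integrable tails, since $w_j$ has a bounded density.

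Let $G$ be centered normal with variance $\tau^2d_2$, and let $\varphi$ be the centered normal density with variance $\tau^2(d_1-d_2)$. The limiting density at the origin equals $\mathbb E\Lambda^k$, where $\Lambda=\varphi(G)$ is positive and bounded. By (11) and (13), the typical tuples contribute $M_v^k\,\mathbb E\Lambda^k+o(1)$ to the $k$-th factorial moment of $Y$.

Now consider an atypical tuple of distinct nonempty sets. Let its incidence vectors have rank $d$, and select a basis from among them. The $d$ corresponding sums have bounded joint density, because a nonzero integer minor has absolute value at least $1$. The tuple is thus counted with probability $O(\beta^{-d})$.

The basis is itself atypical. This is clear if $d=k$. If $d<k$, observe that when all membership patterns occur, the span of the basis contains no further nonzero 0-1 vector. Since any $d$-dimensional space contains at most $2^d$ 0-1 vectors, each basis has $O(1)$ extensions. By (13), the atypical tuples contribute $o(1)$.

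It follows that $Y$ converges in distribution to a Poisson variable with random mean $M_v\Lambda$. Hence $\Pr(Y=0)\to\mathbb Ee^{-M_v\Lambda}$, which is arbitrarily small for large $v$. If $Y\ge1$, then (1) gives

$$\beta g(b)\le u+v+A<L. \tag{14}$$

This proves the bound on the gap. It also shows that all variables of the reduced problem lie in $K\cup\{f\}$.

*Step 4. The tree.* Assume (14). Expand live nodes by branching first on $f$, then on the items of $K$ which are not cheap, and finally on the cheap items. Within each group use an order independent of the $w_j$. Restricting this tree to the reduced problem can only make it smaller.

At a given level, a node is determined by $x_f$ and by the set $S\subseteq K$ of flips fixed so far. If the node is live, then $S\in\mathcal F_{v+A}$.

There are $O(L^2)$ levels at which all cheap items are free. The number of cheap items has order $L$, so by (12) these levels have $o(\beta)$ live nodes in total.

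At a later level with $i\ge1$ free items, (1) shows that a live node also satisfies

$$|w(S)-h|\le A(i+1)+g(b)/\lambda\le A(i+2).$$

For typical $S$, the event $|w(S)-h|\le A(i+2)$ has probability $O(i/\sqrt L)$. By (13), atypical sets contribute $o(\beta)$ over all levels. By (12), the expected number of nodes meeting these necessary conditions is

$$o(\beta)+\sum_{i\ge1}O\big(\beta\,i\,(3/4)^i\big)=O(\beta).$$

The tree has one more leaf than it has live nodes. Markov's inequality completes the proof. ‖

Theorems 1–3 can now be combined for these random problems. With probability arbitrarily close to one, the reduced problem has $O(\log^2n)$ variables, and yet its smallest search tree has between $\Omega(n/(\log n\log\log n))$ and $O(n/\log n)$ leaves. With dominance it still needs $\Omega(n/\log^2n)$ leaves.

## 6. Easy Problems

For integer data one may fathom every node whose bound is less than $v(KP)+1$, and fix every variable with $r_j>g(b)-1$. This rounding disposed of many problems with small coefficient range in [1]. It offers a way around our bounds mainly when the optimum fills or nearly fills the knapsack.

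**Proposition 4.** Let $a$ and $c$ be integer vectors, and define $T$ and $T^*$ with the rounded rules. Consider the integer capacities with $\lambda s(b)\ge2$. At most $42\varepsilon a(N)$ of them violate (3). If the data, after scaling the weights, satisfy the hypotheses of Theorem 2 with a suitably smaller $\kappa$, then at most $\varepsilon a(N)$ of them violate (4).

*Proof.* Put $\lambda'=\lambda/2$ and $g'(b)=\ell(x(b))+\lambda's(b)$. For the capacities considered, $g'(b)\le g(b)-1$. So (P) holds for the rounded rules with $g'$ in place of $g$.

The proofs in sections 2–4 use the gap only through (P) and (2). They therefore apply to $g'$, with $\lambda'$ as the coefficient of the slack. This doubles $\varepsilon$ in Theorem 1 and changes only constants in Theorem 2.

In those proofs, every exceptional set was bounded by the total length of a cover. The cover consisted of intervals $J_f$ and intervals of the form $(ax,ax+s]$, with $x$ a 0-1 point. In the original units, each such interval is open at an integer left endpoint. The number of integers in it is therefore at most its length. ‖

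Dominance cannot be admitted in Theorem 2. Let all weights be $1$, and let the costs be distinct but as close as we like, so that $R$ may be exponential in $n$. Branch on $x_f$. If $x_f=0$, dominance fixes all later variables at $0$. If $x_f=1$, it fixes all earlier variables at $1$. Both remaining nodes are fathomed, so $T^*(b)\le n+1$.

Our bounds do not cover cutting planes, branching on general disjunctions, or methods which match two lists of partial solutions. Within the model studied, we leave open whether the factor $\ln\ln R$ can be removed from (4). Theorem 3 shows that, for $R$ proportional to $n$, no greater improvement is possible.
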